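\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=10pt,font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{I}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bits}[1]{\{0,1\}^{#1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\trnorm}[1]{\left\|#1\right\|_{\mathrm{tr}}}

\title{A short proof that Trevisan's extractor is quantum-proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Trevisan's construction turns a one-bit strong extractor and a weak
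  design into an extractor with many output bits. De, Portmann, Vidick
  and Renner proved that the result is secure against quantum side
  information. We give a short proof of their theorem which uses only
  elementary linear algebra. It needs neither the K\"onig--Terhal
  theorem on one-bit extractors nor any entropy chain rule. The point
  is that a one-bit extractor is an almost universal hash function,
  except on a list of bounded size for each input, and that the
  definition of min-entropy controls these exceptions directly.

  The proof covers every one-bit strong extractor and every weak
  design, for uniform and for weakly random seeds, with slightly better
  parameters than before. For one particular choice of components, it
  also yields a quantum-proof extractor from $n$ to $m$ bits with error
  $\eta$, entropy loss $2\log 1/\eta+2$, and a uniform seed of length
  $O(\log^2(n/\eta)\log m)$.
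\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{randomness extractor} is a function $\Ext$ which converts an
unpredictable string $X$, with the help of a short independent
\emph{seed} $Y$, into a nearly uniform string. In cryptography, both
``unpredictable'' and ``uniform'' refer to an adversary, who learns $Y$
and holds some \emph{side information} $E$ about $X$. The requirement is
then
\begin{equation}\label{eq:goal}
  \Hmin(X|E)\ge k \quad\Longrightarrow\quad
  \Ext(X,Y)\text{ is close to uniform given $Y$ and $E$,}
\end{equation}
where $\Hmin$ is the conditional min-entropy. If this holds for all
quantum systems $E$, the extractor is called \emph{quantum-proof}. This
does not follow from security against classical side
information~\cite{GKKRW07}, so each construction has to be examined.

Trevisan's construction~\cite{Tre01,RRV02} evaluates a one-bit extractor
$C$ on $m$ overlapping pieces of the seed, chosen according to a
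\emph{weak design}. De, Portmann, Vidick and Renner~\cite{DPVR12} showed
that it satisfies~\eqref{eq:goal} for every such $C$ and every weak
design. This gave the first quantum-proof extractors which recover almost
all the min-entropy with a poly-logarithmic seed. In this work we prove
their theorem directly from the definitions.

\subsection{Related results}

Trevisan's extractor was first analyzed against quantum memories of
bounded size, by Ta-Shma~\cite{Ta09} and by De and Vidick~\cite{DV10}.
The proof of~\eqref{eq:goal} in~\cite{DPVR12} reduces to a single output
bit by a hybrid argument. It stores the preceding bits in a classical
advice register, and accounts for that register with min-entropy chain
rules. It then invokes the theorem of K\"onig and Terhal~\cite{KT08} that
one-bit extractors are quantum-proof. That theorem is itself a reduction.
The adversary's optimal measurements are compared with pretty good
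measurements, and these are refined to one measurement independent of the
seed. The outcome is classical side information, to which a further
result on classical adversaries applies. Weak seeds are treated
in~\cite{DPVR12} by another lemma, on side information about the seed.

The later treatments that we know of keep this outline. Mauerer, Portmann
and Scholz~\cite{MPS12} work out explicit constants. Berta, Fawzi and
Scholz~\cite{BFS17,BFS15} recover the one-bit theorem, up to constants,
using operator spaces and semidefinite programs. When the inner function
is \emph{chosen} to be an almost universal hash function, the quantum
leftover hash lemma~\cite{Ren05,TSSR11} can replace the one-bit theorem.
This is done for polynomial hashing in~\cite{MPS12}, and for a multilinear
variant of the construction by Cheng and Wu~\cite{CW26}. These two
analyses are the closest in spirit to ours, but they use the algebraic
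form of the inner function and do not cover an arbitrary $C$.

\subsection{Our contribution}

We show that a hashing argument works for \emph{every} one-bit extractor,
and that the reductions listed above can then be dropped. The proof has
no reduction to a classical adversary and no advice register. It makes no
use of chain rules, Markov chains, data processing, or the relation
between min-entropy and guessing probability. It consists of
Lemma~\ref{lem:list} and Section~\ref{subsec:analysis}, and relies on no
outside result beyond the triangle and Cauchy--Schwarz inequalities.

Table~\ref{tab:results} compares our statements with the two main
theorems of~\cite{DPVR12}, both of which they imply. Besides the smaller
constants, a weak seed no longer needs an extra margin of entropy.

\begin{table}[ht]
  \centering
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{|l|c|c|}
    \hline
    & Min-entropy of the seed & Error \\ \hline
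    \cite[Theorem 4.6]{DPVR12} & $d$ (uniform) & $3m\sqrt\eps$ \\
    Theorem~\ref{thm:uniform} & $d$ (uniform) & $m\sqrt\eps$ \\ \hline
    \cite[Theorem 4.7]{DPVR12}
      & $d-(t-s)+\log\frac{1}{3\sqrt\eps}$ & $6m\sqrt\eps$ \\
    Theorem~\ref{thm:weak} & $d-(t-s)$ & $2m\sqrt\eps$ \\ \hline
  \end{tabular}
  \caption{Trevisan's extractor with $m$ output bits and $d$ seed bits,
    built from a weak $(t,r)$-design and a one-bit $(k,\eps)$-strong
    extractor. The latter needs a uniform seed in the first two rows, and
    seed min-entropy $s\le t$ in the last two. All rows assume
    $\Hmin(X|E)\ge k+rm+\log 1/\eps$.}
  \label{tab:results}
\end{table}

As a by-product, a specific choice of $C$ and of the design gives entropy
loss $2\log 1/\eta+2$ at error $\eta$, with a uniform seed of length
$O(\log^2(n/\eta)\log m)$ (Corollary~\ref{cor:loss}). For this seed length,
\cite[Corollary 5.4]{DPVR12} has loss $4\log 1/\eta+O(1)$.

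\subsection{Proof technique}

We apply the extractor property of $C$ only once, to a classical source
which has nothing to do with $X$ or $E$. Fix an input $x$, and list the
inputs $x'$ for which $C(x',\cdot)$ agrees with $C(x,\cdot)$ with
probability more than $\frac12+\eps$. The list has at most $2^k$ entries,
since otherwise $C$ would fail on the uniform distribution over it.

A hashing argument bounds the bias of a bit by a second moment, that is,
by a sum over pairs $(x,x')$. The pairs off the list contribute at most
$2\eps$. For those on the list we use the definition of min-entropy,
which says that the operators $\rho_{x'}$ describing $E$ all lie below
$2^{-h}\sigma$ for a single state $\sigma$. Both cases are contained in
one operator inequality, Eq.~\eqref{eq:key}, which replaces the reduction
to a classical adversary. The same inequality holds on any subset of the
inputs. We can therefore handle the preceding output bits by cutting the
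inputs into cells on which those bits are constant, and adding up. This
replaces the advice register and the chain rules.

Several ingredients are borrowed. The telescoping sum is Yao's hybrid
argument~\cite{Yao82}, and the count of cells is that of Nisan and
Wigderson~\cite{NW94} and Raz, Reingold and Vadhan~\cite{RRV02}. The list
bound is the usual passage from extractors to list-decodable
codes~\cite{Tre01,TZ04}, applied to a ball centered at a codeword. The
weighted Cauchy--Schwarz step~\eqref{eq:cs} appears
in~\cite{BK02,Ren05,KT08,TSSR11}, and the operators $M_x$ used there form
the pretty good measurement~\cite{HW94}. What we add is the use of the
list bound, through~\eqref{eq:key} and cell by cell, in place of the
reductions.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ext} defines
extractors and proves the list bound. Section~\ref{sec:main} describes
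Trevisan's construction and proves that it is quantum-proof.
Section~\ref{sec:concrete}, which is not needed for the main theorems,
gives the extractor with small entropy loss. Section~\ref{sec:outlook}
comments on the scope of the method.

\section{Technical preliminaries}
\label{sec:prelim}

\subsection{Notation}

Logarithms are binary and $[m]=\{1,\dots,m\}$. The restriction of a string
$y$ to the positions in a set $S$ is $y_S$. Hilbert spaces have finite
dimension, $\id$ is the identity, and $P\le Q$ means that $Q-P$ is
positive semi-definite. The fully mixed state on $m$ bits is $\rho_{U_m}$.

The trace norm is $\trnorm{\Delta}=\tr\sqrt{\Delta^\dagger\Delta}$. It is
multiplicative on tensor products and additive on diagonal blocks. If
$\Delta$ is Hermitian, then $\trnorm{\Delta}=\tr(\Delta T)$ for
$T=\operatorname{sgn}\Delta$, which satisfies $-\id\le T\le\id$.

\subsection{Min-entropy}

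A classical string $X$ with quantum side information $E$ is described by
\[
  \rho_{XE}=\sum_{x\in\bits n}\proj{x}\otimes\rho_x ,
  \qquad \rho_x\ge0,\qquad \sum_x\tr\rho_x=1 .
\]
The probability of $x$ is absorbed in $\rho_x$, so that
$\rho_E=\sum_x\rho_x$.

\begin{deff}[conditional min-entropy~\cite{Ren05}]
  $\Hmin(X|E)\ge h$ means that there is a density operator $\sigma$ on $E$
  with
  \begin{equation}\label{eq:hmin}
    \rho_x\le 2^{-h}\sigma\qquad\text{for all }x .
  \end{equation}
  Without side information, $\Hmin(X)\ge h$ means that no value has
  probability above $2^{-h}$.
\end{deff}

\section{Extractors}
\label{sec:ext}

\subsection{Extractors and side information}

\begin{deff}[strong extractor]
  A function $\Ext:\bits n\times\bits d\to\bits m$ is a
  \emph{quantum-proof $(k,\eps)$-strong extractor with an $s$-bit seed},
  where $s\le d$ and $\eps>0$, if
  \[
    \tfrac12\trnorm{\rho_{\Ext(X,Y)YE}-\rho_{U_m}\otimes\rho_Y\otimes\rho_E}
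    \le\eps
  \]
  whenever $\Hmin(X|E)\ge k$, $\Hmin(Y)\ge s$, and $Y$ is independent of
  $XE$. We omit ``quantum-proof'' if this is only required for trivial
  $E$. For $s=d$ we speak of a \emph{uniform seed}. The \emph{entropy
  loss} is $k-m$.
\end{deff}

\subsection{One-bit extractors as hash functions}

For $C:\bits n\times\bits t\to\{0,1\}$, write $\chi_v(x)=(-1)^{C(x,v)}$.

\begin{deff}[universality with exceptions]
  Let $V$ be a random variable on $\bits t$, and put
  $c(x,x')=\E\,\chi_V(x)\chi_V(x')$. We call $C$
  \emph{$(L,\eps)$-universal for $V$} if, for each $x$, at most $L$ inputs
  $x'$ (counting $x$ itself) have $c(x,x')>2\eps$.
\end{deff}

Since $c(x,x')=2\Pr[C(x,V)=C(x',V)]-1$, the case $L=1$ is ordinary almost
universal hashing to one bit.

\begin{lem}\label{lem:list}
  A one-bit $(k,\eps)$-strong extractor $C$ with an $s$-bit seed is
  $(2^k,\eps)$-universal for every $V$ with $\Hmin(V)\ge s$.
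\end{lem}

\begin{proof}
  Suppose that more than $2^k$ inputs $x'$ have $c(x,x')>2\eps$. Let $X'$
  be uniform on them and independent of $V$. Then $\Hmin(X')\ge k$, and yet
  \[
    2\eps<\E\,\chi_V(x)\chi_V(X')
    \le\E_V\bigl|\E_{X'}\chi_V(X')\bigr|
    =\trnorm{\rho_{C(X',V)V}-\rho_{U_1}\otimes\rho_V}. \qedhere
  \]
\end{proof}

\section{From one output bit to \emph{m} output bits}
\label{sec:main}

\subsection{Description of the construction}

\begin{deff}[weak design~\cite{RRV02}]
  Sets $S_1,\dots,S_m\subseteq[d]$ of size $t$ form a \emph{weak
  $(t,r)$-design} if $\sum_{j<i}2^{|S_i\cap S_j|}\le rm$ for every $i$.
\end{deff}

\begin{deff}[Trevisan's extractor~\cite{Tre01}]
  Given $C:\bits n\times\bits t\to\{0,1\}$ and sets
  $S_1,\dots,S_m\subseteq[d]$ of size $t$, let
  \[
    \Ext_C(x,y)=\bigl(C(x,y_{S_1}),\dots,C(x,y_{S_m})\bigr).
  \]
\end{deff}

We write $\bar S_i=[d]\setminus S_i$ and
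$N_i=2^{\sum_{j<i}2^{|S_i\cap S_j|}}$. For a weak $(t,r)$-design,
$N_i\le2^{rm}$.

\subsection{Analysis}
\label{subsec:analysis}

Fix a state $\rho_{XE}$. For a set $A\subseteq\bits n$, a partition $\cP$
of $\bits n$ and $v\in\bits t$, define
\[
  \Delta_{A,v}=\sum_{x\in A}\chi_v(x)\,\rho_x ,
  \qquad
  \beta(\cP,v)=\sum_{A\in\cP}\trnorm{\Delta_{A,v}} .
\]
We first bound the error of $\Ext_C$ in terms of $\beta$, and then bound
$\beta$.

\begin{prop}\label{prop:cells}
  For $i\in[m]$ and $w\in\bits{\bar S_i}$ there are partitions $\cP_{i,w}$
  of $\bits n$, with at most $N_i$ cells, such that for every seed $Y$
  independent of $XE$,
  \[
    \trnorm{\rho_{\Ext_C(X,Y)YE}-\rho_{U_m}\otimes\rho_Y\otimes\rho_E}
    \le\sum_{i=1}^m\E\,\beta\bigl(\cP_{i,Y_{\bar S_i}},Y_{S_i}\bigr).
  \]
\end{prop}

\begin{proof}
  Put $x$ and $x'$ in the same cell of $\cP_{i,w}$ if
  $C(x,y_{S_j})=C(x',y_{S_j})$ for all $j<i$ and all $y$ with
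  $y_{\bar S_i}=w$. For such $y$, the string $y_{S_j}$ takes
  $2^{|S_i\cap S_j|}$ values, so there are at most $N_i$ cells.

  Let $D=\frac12(\proj0-\proj1)$, so that $\proj b-\rho_{U_1}=(-1)^bD$.
  Changing one tensor factor at a time, we have for $z\in\bits m$
  \[
    \proj z-\rho_{U_m}=\sum_{i=1}^m(-1)^{z_i}K_i(z),
    \qquad
    K_i(z)=\proj{z_{[i-1]}}\otimes D\otimes\rho_{U_{m-i}} .
  \]
  Fix $y$, substitute $z=\Ext_C(x,y)$, tensor with $\rho_x$ and sum over
  $x$. On a cell $A$ of $\cP_{i,y_{\bar S_i}}$ the string $z_{[i-1]}$ is
  constant, so $K_i(z)$ is a fixed operator $K_{i,A}$ of trace norm $1$.
  Hence
  \[
    \rho_{\Ext_C(X,y)E}-\rho_{U_m}\otimes\rho_E
    =\sum_{i=1}^m\ \sum_{A\in\cP_{i,y_{\bar S_i}}}
      K_{i,A}\otimes\Delta_{A,y_{S_i}} .
  \]
  Apply the triangle inequality and average over $y$.
\end{proof}

\begin{prop}\label{prop:bias}
  If $C$ is $(L,\eps)$-universal for $V$ and $\Hmin(X|E)\ge h$, then every
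  partition $\cP$ of $\bits n$ satisfies
  \[
    \E\,\beta(\cP,V)\le\sqrt{2\eps+L\,|\cP|\,2^{-h}} .
  \]
\end{prop}

\begin{proof}
  Fix a cell $A$. Let $R=(\sum_{x\in A}\rho_x)^{1/2}$ and $p_A=\tr R^2$.
  For each $x$,
  \begin{equation}\label{eq:key}
    \E\,\chi_V(x)\Delta_{A,V}=\sum_{x'\in A}c(x,x')\,\rho_{x'}
    \ \le\ 2\eps R^2+L\,2^{-h}\sigma\ =:\ \tau .
  \end{equation}
  Indeed, each term is at most $2\eps\rho_{x'}$, with at most $L$
  exceptions, and each exception is at most $\rho_{x'}\le2^{-h}\sigma$
  by~\eqref{eq:hmin}.

  For $x\in A$ let $M_x=R^{-1}\rho_xR^{-1}$, inverting $R$ on its support,
  and let $B_v=\sum_{x\in A}\chi_v(x)M_x$. Then $M_x\ge0$,
  $\sum_{x\in A}M_x\le\id$ and $RB_vR=\Delta_{A,v}$. On Hermitian
  operators, the symmetric bilinear form $\langle P,Q\rangle=\tr(RPRQ)$ is
  positive semi-definite, as $\langle P,P\rangle=\tr[(R^{1/2}PR^{1/2})^2]$.
  For $T=\operatorname{sgn}\Delta_{A,v}$ we have
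  $p_A-\langle T,T\rangle=\langle\id-T,\id+T\rangle\ge0$, because
  $R(\id-T)R\ge0$ and $\id+T\ge0$. So by Cauchy--Schwarz,
  \begin{equation}\label{eq:cs}
    \trnorm{\Delta_{A,v}}^2=\langle B_v,T\rangle^2
    \le p_A\langle B_v,B_v\rangle
    =p_A\sum_{x\in A}\chi_v(x)\tr(M_x\Delta_{A,v}).
  \end{equation}
  Averaging over $V$ and inserting~\eqref{eq:key} gives
  \[
    \E\trnorm{\Delta_{A,V}}^2\le p_A\sum_{x\in A}\tr(M_x\tau)
    \le p_A\tr\tau=p_A\bigl(2\eps p_A+L\,2^{-h}\bigr).
  \]
  Finally, $\sum_Ap_A=1$, so by Cauchy--Schwarz over $V$ and over the
  cells,
  \[
    \E\,\beta(\cP,V)\le\sum_{A\in\cP}\sqrt{p_A}\sqrt{2\eps p_A+L\,2^{-h}}
    \le\sqrt{2\eps+L\,|\cP|\,2^{-h}} . \qedhere
  \]
\end{proof}

\subsubsection{Uniform seed}

If $Y$ is uniform, then $Y_{S_i}$ is uniform given $Y_{\bar S_i}$. So if
$C$ is $(L,\eps)$-universal for a uniform seed and $\Hmin(X|E)\ge h$, the
two propositions give
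\begin{equation}\label{eq:master}
  \tfrac12\trnorm{\rho_{\Ext_C(X,Y)YE}-\rho_{U_m}\otimes\rho_Y\otimes\rho_E}
  \le\frac12\sum_{i=1}^m\sqrt{2\eps+L\,N_i\,2^{-h}} .
\end{equation}

\begin{thm}\label{thm:uniform}
  Suppose that $C:\bits n\times\bits t\to\{0,1\}$ is a $(k,\eps)$-strong
  extractor with uniform seed, and that $S_1,\dots,S_m\subseteq[d]$ is a
  weak $(t,r)$-design. Then $\Ext_C$ is a quantum-proof
  $(k+rm+\log1/\eps,\;m\sqrt\eps)$-strong extractor with uniform seed.
\end{thm}

\begin{proof}
  By Lemma~\ref{lem:list} we may take $L=2^k$. With $N_i\le2^{rm}$ and
  $h=k+rm+\log1/\eps$, the right-hand side of~\eqref{eq:master} is at most
  $\frac m2\sqrt{3\eps}\le m\sqrt\eps$.
\end{proof}

\subsubsection{Weak random seed}

For a weak seed, $Y_{S_i}$ may have too little entropy given some values
of $Y_{\bar S_i}$. Since $\beta$ is non-negative, we can repair this by
adding probability mass.\footnote{A similar padding is a familiar way to
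handle a \emph{source} with slightly too little entropy; compare the
discussion of conditional min-entropy in~\cite[Chapter 6]{Vad12}.}

\begin{thm}\label{thm:weak}
  Suppose that $C:\bits n\times\bits t\to\{0,1\}$ is a $(k,\eps)$-strong
  extractor with an $s$-bit seed, $s\le t$, and that
  $S_1,\dots,S_m\subseteq[d]$ is a weak $(t,r)$-design. Then $\Ext_C$ is a
  quantum-proof $(k+rm+\log1/\eps,\;2m\sqrt\eps)$-strong extractor for
  every seed of min-entropy at least $d-(t-s)$.
\end{thm}

\begin{proof}
  Fix $i$, and let $q(v,w)=\Pr[Y_{S_i}=v,\,Y_{\bar S_i}=w]$. These numbers
  are at most $\lambda=2^{t-d-s}$. For each $w$ with
  $\sum_vq(v,w)<2^s\lambda$, increase them, never above $\lambda$, until
  their sum is $2^s\lambda$. This is possible because $s\le t$. Call the
  resulting function $q'\ge q$, and put $q'(w)=\sum_vq'(v,w)$.

  Each distribution $q'(\cdot,w)/q'(w)$ has min-entropy at least $s$, and
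  $\sum_wq'(w)\le1+2^{d-t}2^s\lambda=2$. Applying Lemma~\ref{lem:list} and
  Proposition~\ref{prop:bias} to each of these distributions, with
  $h=k+rm+\log1/\eps$, we get
  \[
    \E\,\beta\bigl(\cP_{i,Y_{\bar S_i}},Y_{S_i}\bigr)
    \le\sum_{w,v}q'(v,w)\,\beta(\cP_{i,w},v)
    \le\sum_wq'(w)\sqrt{3\eps}\le2\sqrt{3\eps}.
  \]
  By Proposition~\ref{prop:cells}, the error is at most
  $m\sqrt{3\eps}\le2m\sqrt\eps$.
\end{proof}

\begin{rem}
  Theorem~\ref{thm:uniform} contains \cite[Theorem 4.6]{DPVR12}.
  Theorem~\ref{thm:weak} contains \cite[Theorem 4.7]{DPVR12}: for
  $\eps\le1/9$ the seed entropy required there is at least $d-(t-s)$, and
  for $\eps>1/9$ the error $6m\sqrt\eps$ claimed there exceeds $1$.
\end{rem}

\section{A concrete construction}
\label{sec:concrete}

The bound~\eqref{eq:master} asks only for universality, so a code of large
distance can be used as it is, with $L=1$ and without list decoding. The
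bound is also a sum over the output bits, which becomes essentially
geometric if the last few bits have seeds of their own. This replaces the
second round of extraction in~\cite{RRV02,DPVR12}. We need the following
designs.

\begin{lem}[{\cite[Lemma 17]{RRV02}}]\label{lem:design}
  For all positive integers $t$ and $m$ there is a weak $(t,1)$-design of
  $m$ subsets of $[d]$, with
  $d=t\lceil t/\ln2\rceil\lceil\log4m\rceil$. It can be computed in time
  polynomial in $m$ and $d$.
\end{lem}

\begin{cor}\label{cor:loss}
  For $2\le m\le n$ and $0<\eta<1$, there is an explicit quantum-proof
  $(m+2\log1/\eta+2,\;\eta)$-strong extractor from $n$ bits to $m$ bits,
  with a uniform seed of length $O(\log^2(n/\eta)\log m)$.
\end{cor}

\begin{proof}
  Let $\eps=\eta^2/(32m^2)$, $\ell=\lceil\log(n/(2\eps))\rceil$ and
  $t=2\ell=O(\log(n/\eta))$. We use the small-bias code
  of~\cite{AGHP92}. For $a\in\mathbb F_{2^\ell}$ put
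  $f_x(a)=\sum_{j=1}^nx_ja^{j-1}$, read as an $\ell$-bit vector, and for
  $b\in\bits\ell$ let $C(x,(a,b))=f_x(a)\cdot b\bmod2$. For $x\ne x'$ and
  a uniform seed,
  \[
    c(x,x')=\Pr_a[f_x(a)=f_{x'}(a)]\le n2^{-\ell}\le2\eps ,
  \]
  so $C$ is $(1,\eps)$-universal.

  Let $m_0=\max\{0,\,m-\lceil2\log m\rceil\}$. Take the first $m_0$ sets to
  be the design of Lemma~\ref{lem:design} with $m_0$ sets, and take each
  remaining set disjoint from all the others. This uses $O(t^2\log m)$
  seed bits. We have $N_i\le2^{m_0}\le2^m/m^2$ for $i\le m_0$, and
  $N_i=2^{i-1}$ for $i>m_0$. Hence
  \[
    \sum_{i=1}^m\sqrt{N_i}\le2^{m/2}+\frac{2^{m/2}}{\sqrt2-1}
    \le\frac72\,2^{m/2}.
  \]
  With $h=m+2\log1/\eta+2$, the error~\eqref{eq:master} is at most
  \[
    \frac m2\sqrt{2\eps}+\frac74\,2^{(m-h)/2}
    =\frac\eta8+\frac{7\eta}8=\eta . \qedhere
  \]
\end{proof}

Up to the additive constant, this loss matches the lower bound of
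Radhakrishnan and Ta-Shma~\cite{RT00}, which holds without side
information. The possibility of improving on $4\log1/\eta$ was raised
in~\cite[Section 6]{DPVR12}.

\section{Outlook}
\label{sec:outlook}

The argument uses two properties of the construction. Once part of the
seed is fixed, the earlier output bits are constant on the cells of a
small partition. On each cell, the next bit is universal with few
exceptions. Propositions~\ref{prop:cells} and~\ref{prop:bias} treat these
properties separately, so it is natural to look for other short-seed
extractors which have both. Our proof gives no information about
extractors without this bit-by-bit structure, and in particular it does
not address how large the gap between classical and quantum security can
be in general~\cite{GKKRW07,BFS17}.

\end{document}
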